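# Polynomial-Size Representatives for Cyclic Linear Gaussian Models with Latent and Selection Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear Gaussian structural causal models with $p$ observed variables and an unrestricted hidden part. The graph may have any number of latent variables, any number of selection variables, and directed cycles through all of them. We prove that every such graph is marginally quasi-equivalent to a graph whose size is polynomial in $p$. The smaller graph imposes exactly the same polynomial equalities on the observed covariance. Without selection, at most $p^9$ latent variables are needed. For distribution equivalence, we prove that no bound exists: eight observed variables already support an infinite strictly increasing chain of closed covariance families, generated by pairwise quasi-equivalent acyclic graphs. As an application, we give a penalized likelihood that is consistent up to marginal quasi-equivalence for almost every true parameter, with no bound on the hidden variables and no structural assumption.

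## 1 Introduction

A causal graph learned from observational data has to account for variables that were never recorded. Latent variables are marginalized, selection variables are conditioned on, and both may take part in feedback loops. Their number is unknown, so even a few observed variables leave infinitely many candidate graphs. How much of this hidden structure can the observed distribution reflect?

Structure-learning methods usually settle the question by assumption. Khorasani et al. (2026) allow cycles among the observed variables, but require the latent variables to be exogenous and to number at most a prescribed $L_{\max}$. Following Ghassami et al. (2020), they aim at recovery up to *marginal quasi-equivalence*, meaning full-dimensional overlap of covariance families.

For conditional independence in acyclic graphs, no such assumption is needed, because ancestral graphs summarize every combination of latent and selection variables (Richardson and Spirtes, 2002). Linear Gaussian models retain more information. For example, a latent mediator between two causes and two effects forces a $2\times2$ covariance determinant to vanish. Making the latent variables exogenous can therefore change the model (Sturma and Drton, 2025), and ever larger hidden networks might produce ever new constraints.

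We show that equality constraints and inequality constraints behave in opposite ways.

- **A polynomial bound.** Every graph is marginally quasi-equivalent to one with $O(p^{24})$ latent and $O(p^4)$ selection variables. A graph without selection has such a representative without selection and with at most $p^9$ latent variables (Section 4.1).
- **No bound for distribution equivalence.** With eight observed variables there are infinitely many distinct covariance families, even after taking closures (Section 4.2).
- **Learning without a bound.** A dimension-penalized likelihood over all graphs is consistent up to marginal quasi-equivalence for almost every true parameter (Section 4.3).

Proofs are in Appendix A. Appendix B gives two examples on the scope of the results, and Appendix C discusses earlier work.

## 2 Problem Setting

### 2.1 Notation and conventions

We write $\mathbb S^p_{++}$ for the positive-definite $p\times p$ matrices and $A_{IJ}$ for a submatrix of $A$. Dimension means semialgebraic dimension (Coste, 2000).

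A *graph* $G$ is a finite directed graph without self-loops. Its vertices are partitioned into observed vertices $O$, latent vertices $L$, and selection vertices $S$. The labeled set $O$ is fixed, with $p=|O|$. Vertices in $L\cup S$ are called *hidden*. We place no restriction on the edge set $E$, and the coefficient of an edge may be zero.

### 2.2 Structural equations and observed distribution

The model is
$$X=B^\top X+N,\qquad N\sim\mathcal N(0,\Omega).$$
The parameters are *admissible* if $B$ is supported on $E$, $I-B$ is invertible, and $\Omega\succ0$ is diagonal. We observe $X_O$ conditionally on $X_S=0$.

Put $R=O\cup L$, and let $Q$ consist of the rows of $I-B$ indexed by $R$. The conditional precision matrix of $X_R$ is $Q\Omega^{-1}Q^\top$. The observed distribution is therefore centered Gaussian with covariance
$$\Sigma(Q,\Omega)=\big[(Q\Omega^{-1}Q^\top)^{-1}\big]_{OO}.\tag{1}$$

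## 3 Marginal Equivalence and Score

### 3.1 Covariance families and equivalence

Let $\mathcal M(G)$ be the set of covariances (1) given by admissible parameters. Write $\overline{\mathcal M}(G)$ for its closure in $\mathbb S^p_{++}$ and $V(G)$ for its real Zariski closure. Thus $V(G)$ records all equality constraints of $G$.

We use the two equivalence notions of Khorasani et al. (2026). Graphs are *marginally distribution equivalent* if their covariance families are equal. They are *marginally quasi-equivalent*, written $G_1\cong_O G_2$, if
$$\dim\big(\mathcal M(G_1)\cap\mathcal M(G_2)\big)=\dim\mathcal M(G_1)=\dim\mathcal M(G_2).$$

**Proposition 1 (Basic geometry).**

1. The family $\mathcal M(G)$ is semialgebraic, $V(G)$ is irreducible, and $\mathcal M(G)$, $\overline{\mathcal M}(G)$ and $V(G)$ have equal dimension.
2. The parameters whose covariance lies in a given semialgebraic set of dimension below $\dim\mathcal M(G)$ have Lebesgue measure zero.
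3. If $\overline{\mathcal M}(G_1)$, $\overline{\mathcal M}(G_2)$ and their intersection have equal dimension, then $G_1\cong_O G_2$.

These facts are standard; see Appendix A.1.

### 3.2 Support patterns and reductions

Equation (1) depends on which variables occur in which equations, but not on which variable an equation is assigned to. A *pattern* is a set $\mathcal A\subseteq R\times J$ of permitted entries, with rows $R=O\cup L$ and a finite column set $J$. It is *regular* if it contains a matching that covers every row. Equivalently, it supports a matrix of full row rank.

For a regular pattern, let $\mathcal M(\mathcal A)$ be the set of matrices (1) with $Q$ of full row rank, supported on $\mathcal A$, and $\Omega\succ0$ diagonal. Its closures are denoted as for graphs. We use three operations.

- **(R1)** Remove an empty column.
- **(R2)** Remove a latent row with at most two entries. If it has one entry, remove that column too. If it has two, replace their columns by one column with the union of their supports.
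- **(R3)** Delete an entry $e$, provided that $\mathcal A-e$ is regular and $V(\mathcal A-e)=V(\mathcal A)$.

A regular pattern is *reduced* if none of these operations applies.

**Lemma 2 (Graphs and patterns).** Every graph has a regular pattern with the same closed covariance family, and conversely. Corresponding objects have the same set $L$ and satisfy $|S|=|J|-|R|$. If an operation takes $\mathcal A$ to $\mathcal A'$, then $\mathcal A'$ is regular,
$$\mathcal M(\mathcal A')\subseteq\mathcal M(\mathcal A),\qquad V(\mathcal A')=V(\mathcal A),$$
and $|J|-|R|$ does not increase.

The proof is in Appendix A.2.

### 3.3 A score over all graphs

Let $\widehat\Sigma_n$ be the sample covariance of $n\ge p$ independent centered observations. Write $\mathrm{KL}(\Sigma_1\Vert\Sigma_2)$ for the Kullback–Leibler divergence between centered Gaussians. With $c(G)=|E|+|L|+|S|$, define
$$s_n(G)=n\inf_{\Sigma\in\mathcal M(G)}\mathrm{KL}(\widehat\Sigma_n\Vert\Sigma)+\lambda_n\left(\dim\mathcal M(G)+\frac{c(G)}{1+c(G)}\right),\tag{2}$$
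where $\lambda_n\to\infty$ and $\lambda_n/n\to0$. The first term is the optimized negative log-likelihood, up to a constant. The penalty orders graphs by dimension and breaks ties by size.

## 4 Method and Theory

### 4.1 Polynomial-size representatives

**Theorem 3 (Polynomial bound).** Let $m=\binom{p+3}{4}$. For every graph $G$ with $p$ observed vertices, there is a graph $G'$ with at most $(m+p)^6$ latent vertices and at most $m$ selection vertices such that
$$G'\cong_O G,\qquad V(G')=V(G),\qquad \overline{\mathcal M}(G')\subseteq\overline{\mathcal M}(G).$$
If $G$ has no selection vertices, then $G'$ can be chosen with no selection vertices and at most $p^9$ latent vertices.

Counting graphs of this size gives the following consequence.

**Corollary 4 (Finitely many systems of equality constraints).** As $G$ ranges over all graphs with $p$ observed vertices, $V(G)$ takes at most $2^{\operatorname{poly}(p)}$ values.

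The representative is obtained by applying (R1)–(R3) in any order until none applies. By irreducibility, testing (R3) amounts to comparing two generic Jacobian ranks. These can be evaluated at random integer points, so the reduction runs in randomized polynomial time.

The substance of Theorem 3 is that every reduced pattern is small. In a reduced pattern, one nontrivial polynomial in the covariance vanishes whenever any single coefficient is set to zero. The next lemma limits how often this can happen, regardless of the degree of that polynomial.

Consider a real square matrix with $r$ rank-one parameters, together with an $a\times b$ compression of its inverse:
$$D(z)=D_0+\sum_{x=1}^r z_xu_xv_x^\top,\qquad \Theta(z)=FD(z)^{-1}H^\top\in\mathbb R^{a\times b}.$$
Let $P$ be a polynomial on $\mathbb R^{a\times b}$ for which
$$\mathcal U=\{z\in\mathbb R^r:\det D(z)\ne0,\ P(\Theta(z))\ne0\}$$
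is nonempty. A real number $\zeta$ is *exceptional for $x$* if no point of $\mathcal U$ has $z_x=\zeta$. The value $\infty$ is *exceptional for $x$* if, for every $z\in\mathcal U$ with $v_x^\top D(z)^{-1}u_x\neq0$, the polynomial $P$ vanishes at the limit of $\Theta$ as $z_x\to\infty$ with the other coordinates fixed.

**Lemma 5 (Exceptional values).**

1. If every $x$ has three distinct exceptional values, then $r\le\binom{a+2}{3}\binom{b+2}{3}$.
2. Suppose that $D_0=D_0^\top$, $F=H$, and $u_x=v_x$ for all $x$. If every $x$ has two distinct exceptional values, then $r\le\binom{a+3}{4}$.

We apply part 2 to the noise variances, whose exceptional values are $0$ and $\infty$. This leaves at most $m$ equations that need noise. We then apply part 1 to the latent variables, each of which occurs in at least three equations. Appendices A.3 and A.4 contain the proofs.

### 4.2 No bound for distribution equivalence

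**Theorem 6 (An infinite chain of models).** There are acyclic graphs $H_1,H_2,\ldots$ with eight observed vertices that are pairwise marginally quasi-equivalent and satisfy
$$\overline{\mathcal M}(H_1)\subsetneq\overline{\mathcal M}(H_2)\subsetneq\cdots.$$

There are only finitely many graphs of any bounded size. Hence no function of $p$ bounds the number of hidden vertices needed for distribution equivalence, or even for equality of closures. Nor can every closed family be written as a union of closed families of bounded-size graphs.

The graphs are four parallel Markov chains subjected to repeated selection. On a boundary part of the model, the observed distribution forces the direction of every selection equation. The regression of the last state on the first is then bounded for each chain length, but can grow exponentially with the length. Appendix A.5 gives the construction.

### 4.3 Consistency without a bound on hidden variables

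**Theorem 7 (Consistency over all graphs).** Let $G^*$ be any graph. For almost every admissible parameter of $G^*$, with probability tending to one, the infimum of $s_n$ over all graphs is attained and every minimizer $\widehat G$ satisfies $\widehat G\cong_O G^*$.

The difficulty is that infinitely many competitors have a smaller penalty than $G^*$, and their families could conceivably accumulate at the true covariance. Corollary 4 rules this out. The proof is in Appendix A.6.

## 5 Conclusion

Polynomially many hidden variables reproduce all equality constraints, and a full-dimensional set of distributions, of any linear Gaussian causal model. No bounded number reproduces all of its distributions.

We do not claim that the exponents in Theorem 3 are optimal; our lower bound without selection is quadratic (Appendix B). The representative need not generate a prescribed covariance of the original graph or share its interventional distributions. Theorem 7 concerns global minimizers and does not provide an efficient search.

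## A Proofs

### A.1 Proof of Proposition 1

Khorasani et al. (2026, Proposition 2 and Appendix B.1) prove parts 1 and 2 for exogenous latent variables. Their arguments use only that the covariance map is rational on a nonempty open semialgebraic parameter set. They therefore apply to our graphs and to regular patterns.

Taking the closure of a nonempty semialgebraic set adds a set of strictly smaller dimension (Coste, 2000, Proposition 3.16). In part 3, the intersection of the closures thus differs from the intersection of the families by a lower-dimensional set. ∎

### A.2 Proof of Lemma 2

**Correspondence.** Given $G$, let $J$ be its vertex set, and permit $(i,j)\in R\times J$ when $i=j$ or $i\to j$. This pattern is regular, and $\mathcal M(G)\subseteq\mathcal M(\mathcal A)$.

Matrices $Q$ on $\mathcal A$ with $Q_{RR}$ invertible and all $Q_{ii}\ne0$ are dense. Multiplying a column by $t\neq0$ and its variance by $t^2$ preserves (1), so we may normalize $Q_{ii}=1$. Such a $Q$ extends to an invertible $I-B$ by giving coefficient zero to the edges leaving $S$. The two closed families are therefore equal.

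Given a regular pattern, choose a matching covering $R$ and name each matched column after its row. Make every other column a selection vertex, and draw $i\to j$ for each remaining entry $(i,j)$. This graph has the given pattern.

**Operations.** The claims for (R1) and (R3) are immediate. For (R2), marginalizing a variable amounts to minimizing the precision quadratic form over that variable. If the variable occurs in one column, that term disappears. If it occurs in two, with coefficients $(\alpha,\beta)\ne(0,0)$, then
$$\min_t\left\{\frac{(\alpha t+q^\top y)^2}{\omega}+\frac{(\beta t+q'^\top y)^2}{\omega'}\right\}=\frac{\big((\beta q-\alpha q')^\top y\big)^2}{\beta^2\omega+\alpha^2\omega'}.$$
Taking $\beta=-\alpha=1$ shows that every column on the union of the two supports arises, with every positive variance. The original form is positive definite exactly when the minimized form is. Thus (R2) preserves regularity and the covariance family. It removes one row and one column. ∎

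### A.3 Proof of Lemma 5

We construct polynomials $\mathcal R_1,\ldots,\mathcal R_r$ of fixed degree, and $r$ points, such that $\mathcal R_x$ is nonzero at the $x$th point only.

**1. Derivatives.** On $\mathcal U$ define
$$f_x=FD^{-1}u_x\in\mathbb R^a,\qquad g_x=HD^{-\top}v_x\in\mathbb R^b,\qquad \kappa_{xy}=v_x^\top D^{-1}u_y.$$
Write $\partial_y=\partial/\partial z_y$. Since $\partial_yD^{-1}=-D^{-1}u_yv_y^\top D^{-1}$,
$$\partial_y\Theta=-f_yg_y^\top,\quad \partial_yf_x=-\kappa_{yx}f_y,\quad \partial_yg_x=-\kappa_{xy}g_y,\quad \partial_y\kappa_{xx}=-\kappa_{xy}\kappa_{yx}.\tag{3}$$

**2. Each exceptional value gives a root.** Let $\delta=\deg P$ and
$$\Pi(\mu,\Theta,f,g)=\mu^{\delta+1}P\big(\Theta-fg^\top/\mu\big).$$
This polynomial vanishes at $\mu=0$, and its coefficient of $\mu^{\delta+1}$ is $P(\Theta)$. It is homogeneous in $(\mu,f)$ and also in $(\mu,g)$.

Fix $x$ and an exceptional value $\zeta$ for $x$. On $\mathcal U$ put
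$$\mu(z)=\kappa_{xx}+\frac1{\zeta-z_x},$$
where the last term is zero if $\zeta=\infty$. Distinct exceptional values give distinct values of $\mu$ at every point.

Suppose that $\mu(z)\ne0$. By the Sherman–Morrison formula, moving $z_x$ to a finite $\zeta$ keeps $D$ invertible and changes $\Theta$ to $\Theta-f_xg_x^\top/\mu$. For $\zeta=\infty$, the same expression is the limit of $\Theta$. In both cases $P$ vanishes at this matrix. Hence, whether or not $\mu(z)=0$,
$$\Pi\big(\mu(z),\Theta(z),f_x(z),g_x(z)\big)=0\qquad(z\in\mathcal U).$$

The root may be multiple. Let $\nu$ be the least integer such that $\partial_\mu^\nu\Pi$, evaluated at these arguments, is not identically zero on $\mathcal U$. Since $P(\Theta)\ne0$, we have $1\le\nu\le\delta+1$. Set $\Phi=\partial_\mu^{\nu-1}\Pi$. Then
$$\Phi(\mu,\Theta,f_x,g_x)=0\quad\text{on }\mathcal U,\tag{4}$$
while the derivative $\Phi_\mu$ is a nonzero rational function of $z$.

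Choose three exceptional values for each $x$, or two in part 2. Fix one point $z\in\mathcal U$ at which all the finitely many corresponding functions $\Phi_\mu$ are nonzero.

**3. A quadratic relation.** At this point, use the partial differentials of $\Phi$ to define two linear forms and one bilinear form:
$$\alpha(g)=-\frac{\Phi_g[g]}{\Phi_\mu},\qquad \beta(f)=-\frac{\Phi_f[f]}{\Phi_\mu},\qquad \gamma(f,g)=\frac{\Phi_\Theta[fg^\top]}{\Phi_\mu}.$$
They depend on $x$ and $\zeta$. We have
$$\partial_y\mu=-\kappa_{xy}\kappa_{yx}+\mathbf 1_{\{x=y\}}(\mu-\kappa_{xx})^2.$$
Differentiating (4) and using (3) therefore gives, for every $y$,
$$\kappa_{xy}\kappa_{yx}-\kappa_{xy}\alpha(g_y)-\kappa_{yx}\beta(f_y)+\gamma(f_y,g_y)=\mathbf 1_{\{x=y\}}(\mu-\kappa_{xx})^2.\tag{5}$$

The polynomial $\Phi$ is homogeneous in $(\mu,f)$ and in $(\mu,g)$, and it vanishes at our point. Euler's identity gives $\alpha(g_x)=\beta(f_x)=\mu$. Substituting this into (5) with $y=x$ determines $\gamma(f_x,g_x)$. Altogether,
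$$\alpha(g_x)=\beta(f_x)=\mu,\qquad\gamma(f_x,g_x)=\mu^2.\tag{6}$$

**4. Three exceptional values.** For fixed $x$, collect the forms belonging to its three values into vectors $\boldsymbol\alpha(g),\boldsymbol\beta(f),\boldsymbol\gamma(f,g)\in\mathbb R^3$. Let $\mathbf 1=(1,1,1)^\top$, and write brackets for $3\times3$ determinants. Define
$$\mathcal R_x(f,g)=[\mathbf 1,\boldsymbol\alpha,\boldsymbol\gamma]\,[\mathbf 1,\boldsymbol\beta,\boldsymbol\gamma]-[\mathbf 1,\boldsymbol\alpha,\boldsymbol\beta]\,[\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma].$$
This polynomial is homogeneous of degree three in $f$ and of degree three in $g$.

Let $y\ne x$, $s=\kappa_{xy}$ and $t=\kappa_{yx}$. At $(f_y,g_y)$, equation (5) says that $\boldsymbol\gamma=s\boldsymbol\alpha+t\boldsymbol\beta-st\mathbf 1$. With $\Delta=[\mathbf 1,\boldsymbol\alpha,\boldsymbol\beta]$, we obtain
$$\mathcal R_x(f_y,g_y)=(t\Delta)(-s\Delta)-\Delta(-st\Delta)=0.$$
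At $(f_x,g_x)$, equation (6) gives a squared Vandermonde determinant:
$$\mathcal R_x(f_x,g_x)=\prod_{i<j}(\mu_i-\mu_j)^2\ne0.$$
The polynomials $\mathcal R_x$ are therefore linearly independent. They lie in a space of dimension $\binom{a+2}3\binom{b+2}3$, which proves part 1.

**5. The symmetric case.** Now $f_y=g_y$ and $\kappa_{xy}=\kappa_{yx}$. For the two exceptional values of $x$, put $l_i(f)=\alpha_i(f)+\beta_i(f)$ and $q_i(f)=\gamma_i(f,f)$. Define the quartic form
$$\mathcal R_x=(q_1-q_2)^2+(l_1-l_2)(l_1q_2-l_2q_1).$$
For $y\ne x$, equation (5) gives $q_i=sl_i-s^2$ at $f_y$, where $s=\kappa_{xy}$. Hence $\mathcal R_x(f_y)=0$. By (6), $\mathcal R_x(f_x)=(\mu_1-\mu_2)^4\ne0$. These quartics in $a$ variables are linearly independent, which proves part 2. ∎

### A.4 Proof of Theorem 3

Each operation lowers the total number of rows, columns and entries. Starting from the pattern of $G$, we therefore reach a reduced pattern $\mathcal A\subseteq R\times J$. Let $G'$ be a corresponding graph.

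Lemma 2 gives $\overline{\mathcal M}(G')\subseteq\overline{\mathcal M}(G)$ and $V(G')=V(G)$, so $G'\cong_OG$ by Proposition 1. If $G$ has no selection vertices, then $\mathcal A$ is square and $G'$ has none either. It remains to bound the size of $\mathcal A$.

**1. One polynomial detects every deletion.** For each entry $e$ with $\mathcal A-e$ regular, choose a polynomial that vanishes on $V(\mathcal A-e)$ but not on all of $V(\mathcal A)$. This is possible because (R3) does not apply. Let $P$ be the product of these polynomials. By irreducibility, $P$ does not vanish identically on $\mathcal M(\mathcal A)$.

To allow zero variances, introduce the symmetric matrix
$$W(Q,\Omega)=\begin{pmatrix}\Omega&Q^\top\\Q&0\end{pmatrix},$$
indexed by the disjoint union of $J$ and $R$. Block inversion gives
$$\Sigma(Q,\Omega)=-\big[W(Q,\Omega)^{-1}\big]_{OO}.$$
We use this formula to define $\Sigma$ for every real $\Omega=\operatorname{diag}(\omega_j)$ with $W$ invertible.

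Invertibility of $W$ forces $Q$ to have full row rank. For fixed $Q$, the matrix $\Sigma$ is rational in $\Omega$, so identities valid for $\Omega\succ0$ persist. Consequently, for $Q$ supported on $\mathcal A$,
$$W(Q,\Omega)\text{ invertible and }Q_e=0\text{ for some }e\in\mathcal A\quad\Longrightarrow\quad P(\Sigma(Q,\Omega))=0.\tag{7}$$

Call $(Q,\Omega)$ a *witness* if $Q$ is supported on $\mathcal A$, $W$ is invertible, and $P(\Sigma)\ne0$. Witnesses exist. Choose one for which $T=\{j:\omega_j\ne0\}$ is as small as possible.

**2. Few equations need noise.** Keep $Q$ fixed and regard $W$ as a function of $(\omega_j)_{j\in T}$. This is the symmetric setting of Lemma 5, with $a=p$ and $\Theta=-\Sigma$. The value $0$ is exceptional for each $j\in T$, by minimality of $T$.

The value $\infty$ is also exceptional. Suppose that $(W^{-1})_{jj}\ne0$. Then $W$ with row and column $j$ removed is invertible, and its inverse is the limit of the corresponding block of $W^{-1}$ as $\omega_j\to\infty$. The limiting $\Sigma$ is thus also obtained by setting column $j$ of $Q$ to zero and $\omega_j=1$. Column $j$ has a permitted entry because (R1) does not apply, so $P$ vanishes at this limit by (7).

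Lemma 5 now gives
$$|T|\le\binom{p+3}4=m.\tag{8}$$

If $\mathcal A$ is square, then $W$ is invertible for every $\Omega$, and $\Sigma=[Q^{-\top}\Omega Q^{-1}]_{OO}$ is linear in $\Omega$. A linear dependence among the terms indexed by $T$ would let us make one $\omega_j$ zero without changing $\Sigma$. In this case, therefore,
$$|T|\le\binom{p+1}2\le p^2.\tag{9}$$

**3. The covariance depends on a small block of an inverse.** Among pairs with $\Omega$ supported on $T$, the witnesses form a nonempty Zariski-open set. We may therefore assume that $\omega_j>0$ for all $j\in T$ and that the permitted entries of $Q$ are pairwise distinct.

The columns of $Q$ outside $T$ are linearly independent, since a dependence would give a null vector of $W$. Extend them to a column basis by adding a set $T_1\subseteq T$, and put $T_2=T\setminus T_1$. The number of selection vertices of $G'$ is then
$$|J|-|R|=|T_2|\le m.$$

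Since (R2) does not apply, each latent row $x$ has at least three permitted entries. Let $v_x$ be the indicator vector of three of their columns, and let $e_x$ be the unit vector of row $x$. Set
$$Q(z)=Q+\sum_{x\in L}z_xe_xv_x^\top.$$
Form $D(z)$ by appending to $Q(z)$ the unit rows $e_j^\top$ for $j\in T_2$. This square matrix has rows indexed by $R\sqcup T_2$ and is invertible at $z=0$. Define
$$\Theta(z)=\big[D(z)^{-1}\big]_{T_1,\;O\sqcup T_2}.$$

For $j\in T_2$, row $j$ of $D^{-1}$ is the unit vector of the appended index $j$. Hence the block of $D^{-\top}\Omega D^{-1}$ on $O\sqcup T_2$ is
$$\Gamma=\Theta^\top\Omega_{T_1T_1}\Theta+\begin{pmatrix}0&0\\0&\Omega_{T_2T_2}\end{pmatrix}.$$
In particular $\Gamma_{T_2T_2}\succ0$, and we can define
$$\sigma(\Theta)=\Gamma_{OO}-\Gamma_{OT_2}\Gamma_{T_2T_2}^{-1}\Gamma_{T_2O}.$$

Let $\Omega_\varepsilon=\Omega+\varepsilon I\succ0$. The Gaussian with covariance $D^{-\top}\Omega_\varepsilon D^{-1}$ has precision block $Q(z)\Omega_\varepsilon^{-1}Q(z)^\top$ on $R$. Its conditional covariance on $O$ given $T_2$ is therefore $\Sigma(Q(z),\Omega_\varepsilon)$. Thus, whenever $D(z)$ is invertible,
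$$\sigma(\Theta(z))=\lim_{\varepsilon\downarrow0}\Sigma(Q(z),\Omega_\varepsilon).\tag{10}$$

**4. Few latent rows remain.** The function
$$\widetilde P(\Theta)=(\det\Gamma_{T_2T_2})^{\deg P}\,P(\sigma(\Theta))$$
is a polynomial. It is nonzero at $\Theta(0)$, by (10) and the choice of witness.

Let $j$ be one of the three chosen columns of row $x$. If $z_x=-Q_{xj}$, then $Q(z)_{xj}=0$. By (7) and (10), either $D(z)$ is singular or $\widetilde P(\Theta(z))=0$. Every latent row thus has three distinct exceptional values.

Part 1 of Lemma 5 applies with $a=|T_1|$ and $b=p+|T_2|$. It gives
$$|L|\le\binom{a+2}3\binom{b+2}3\le a^3b^3.$$
By (8), this is at most $(m+p)^6$. In the square case $b=p$, and (9) gives $|L|\le p^9$. ∎

### A.5 Proof of Theorem 6

For $k\ge2$, let $G_k$ have vertices $X_{t,i}$ for $0\le t\le k$ and $1\le i\le4$, with edges $X_{t,i}\to X_{t+1,i}$. The vectors $X_0$ and $X_k$ are observed, and the others are latent. For each $1\le t<k$, add two selection vertices, with parent sets
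$$\{X_{t,1},X_{t,2},X_{t,3}\}\quad\text{and}\quad\{X_{t,2},X_{t,3},X_{t,4}\}.$$
This graph is acyclic and has eight observed vertices.

**1. Precision and transfer matrices.** Parameters with all chain coefficients nonzero are dense. For these, rescale the states so that the chain coefficients equal one. In the new coordinates $x_t$, the observations are $X_0=x_0$ and $X_k=\Lambda x_k$, with $\Lambda$ diagonal and invertible.

The observed precision matrix $K$ represents the minimum over $x_1,\ldots,x_{k-1}$ of
$$\sum_{t=0}^{k-1}\Big[x_t^\top M_tx_t+(x_{t+1}-x_t)^\top\Omega_t^{-1}(x_{t+1}-x_t)\Big].\tag{11}$$
Here $M_0$ and the $\Omega_t$ are positive diagonal matrices. For $t\ge1$,
$$M_t=a_ta_t^\top+b_tb_t^\top,$$
with $a_t$ supported on $\{1,2,3\}$ and $b_t$ on $\{2,3,4\}$. All such values occur. The formulas below also hold for $M_0=0$.

The minimizers of (11) correspond to the solutions of
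$$y_{t+1}=y_t+M_tx_t,\qquad x_{t+1}=x_t+\Omega_ty_{t+1}\qquad(0\le t<k).\tag{12}$$
Differentiating at the two endpoints gives
$$K\begin{pmatrix}x_0\\\Lambda x_k\end{pmatrix}=\begin{pmatrix}-y_0\\\Lambda^{-1}y_k\end{pmatrix}.\tag{13}$$

Write $K_{00},K_{01},K_{10},K_{11}$ for the four blocks of $K$. The block $K_{01}$ is invertible, because $x_0=y_0=0$ forces $x_k=0$.

For any symmetric $K$ with $K_{01}$ invertible, (13) defines a linear map
$$\tau(K):(x_0,y_0)\mapsto(\Lambda x_k,\Lambda^{-1}y_k).$$
Its upper-right block is $-K_{01}^{-1}$. Solving (13) in either direction shows that $K$ and $\tau(K)$ are continuous functions of each other. Finally, (12) telescopes to
$$x_k^\top y_k-x_0^\top y_0=\sum_{t=0}^{k-1}\big(x_t^\top M_tx_t+y_{t+1}^\top\Omega_ty_{t+1}\big).\tag{14}$$
The left side is a quadratic form in $(x_0,y_0)$ determined by $\tau(K)$. Every term on the right is nonnegative.

**2. Aligned parameters.** Let $w=(1,-2,1,0)^\top$ and $w'=(0,1,-2,1)^\top$. Call parameters *aligned* if
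$$\Lambda=I,\qquad M_0=0,\qquad a_t\in\mathbb Rw,\qquad b_t\in\mathbb Rw'.$$
Let $\mathcal K_k$ be the set of matrices $K$ given by aligned parameters with all $\Omega_t\succ0$. Each is a limit of precision matrices of $G_k$, and each has $K_{11}\succ0$. Define
$$\rho(K)=\|K_{11}^{-1}K_{10}e_2\|_2,\qquad \rho_k=\sup_{K\in\mathcal K_k}\rho(K).$$
We claim that
$$2^{k-1}\le\rho_k<\infty.\tag{15}$$

The number $\rho(K)$ is $\|x_k\|_2$ at the minimizer of (11) with $x_0=e_2$ and $x_k$ free. This minimizer is a weighted least-squares solution of the fixed system
$$x_{t+1}=x_t\quad(0\le t<k),\qquad w^\top x_t=w'^\top x_t=0\quad(1\le t<k).$$
By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the solutions of the nonsingular square subsystems (see Ben-Tal and Teboulle, 1990). These solutions are finite in number and do not depend on the weights. Hence $\rho_k<\infty$.

For the lower bound, select the following nonsingular subsystem.

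- At odd $t<k$, impose $x_{t,3}=2x_{t,2}-x_{t,1}$ and copy the other coordinates from $x_{t-1}$.
- At even $t$ with $0<t<k$, impose $x_{t,2}=2x_{t,3}-x_{t,4}$ and copy the other coordinates.
- Impose $x_k=x_{k-1}$.

Starting from $e_2$, coordinates $1$ and $4$ stay zero, and the coordinate updated at time $t$ equals $2^t$. Give these equations weight one and let all other weights tend to zero. This proves (15).

**3. Alignment is forced by the observed matrix.** Suppose that $K\in\mathcal K_{k'}$ for some $k'$, and that $K$ is a limit of precision matrices $K^{(\nu)}$ of $G_k$. We prove that $\rho(K)\le\rho_k$.

We may take the $K^{(\nu)}$ in the form (11). Since $\tau(K^{(\nu)})\to\tau(K)$, the quadratic forms (14) are bounded along the sequence, and so is each term on the right.

We show by induction on $t$ that the parameters are bounded. Suppose that the maps $(x_0,y_0)\mapsto(x_t,y_t)$ are bounded. They have determinant one, so their inverses are bounded too. The bound on the term $x_t^\top M_tx_t$ then bounds $M_t$. The maps $(x_0,y_0)\mapsto(x_t,y_{t+1})$ are now bounded with bounded inverses, and the next term bounds $\Omega_t$. This completes the induction.

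Comparing the resulting maps at time $k$ with $\tau(K^{(\nu)})$ bounds $\Lambda$ and $\Lambda^{-1}$. Pass to a subsequence on which all parameters, including $a_t$ and $b_t$, converge. The limit represents $\tau(K)$ by a recursion (12) of length $k$, with diagonal $M_0,\Omega_t\succeq0$. Identity (14) still holds.

Let $U=\{w,w'\}^\perp$ be the plane of arithmetic progressions in $\mathbb R^4$. Since $K\in\mathcal K_{k'}$, the map $\tau(K)$ fixes $(u,0)$ for every $u\in U$. Run the limiting recursion from $(u,0)$. The left side of (14) is zero, so $M_tx_t=0$ and $\Omega_ty_{t+1}=0$ for all $t$. It follows that $x_t=u$ throughout, and that
$$M_tu=0,\qquad\Lambda u=u\qquad(u\in U).$$

Taking $u=(1,1,1,1)^\top$ gives $M_0=0$ and $\Lambda=I$. Moreover $a_t,b_t\perp U$, and their supports force $a_t\in\mathbb Rw$ and $b_t\in\mathbb Rw'$. The limiting parameters are therefore aligned.

Replace each $\Omega_t$ by $\Omega_t+\varepsilon I$. This gives $K_\varepsilon\in\mathcal K_k$ with $\tau(K_\varepsilon)\to\tau(K)$, and hence $K_\varepsilon\to K$. Since $K_{11}\succ0$, the function $\rho$ is continuous at $K$. Thus $\rho(K)\le\rho_k$.

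**4. The chain.** We have $\overline{\mathcal M}(G_k)\subseteq\overline{\mathcal M}(G_{k+1})$: split the last noise covariance between two steps, and give the new selection edges coefficient zero.

If $2^{k'-1}>\rho_k$, then (15) supplies $K\in\mathcal K_{k'}$ with $\rho(K)>\rho_k$. This matrix is a limit of precision matrices of $G_{k'}$. By Step 3 it is not such a limit for $G_k$, so the two closed families differ.

The increasing sequence $\overline{\mathcal M}(G_k)$ therefore never stabilizes, while its dimension eventually does. Choose a strictly increasing subsequence of constant dimension. Its members are pairwise quasi-equivalent by Proposition 1. ∎

### A.6 Proof of Theorem 7

Let $d^*=\dim\mathcal M(G^*)$ and $c^*=c(G^*)$. Divide all graphs into four groups.

1. Graphs of dimension below $d^*$.
2. Graphs of dimension $d^*$ with $c(G)\le c^*$ that are not quasi-equivalent to $G^*$.
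3. Graphs of dimension $d^*$ with $c(G)\le c^*$ that are quasi-equivalent to $G^*$.
4. All remaining graphs.

Groups 2 and 3 are finite up to relabeling of hidden vertices, and $G^*$ belongs to group 3.

Let $\mathcal C$ be the union of $V(G)\cap\mathbb S^p_{++}$ over group 1 and of $\overline{\mathcal M}(G)$ over group 2. By Corollary 4 this is a finite union, so $\mathcal C$ is semialgebraic and closed in $\mathbb S^p_{++}$. Proposition 1 shows that $\mathcal C\cap\mathcal M(G^*)$ has dimension below $d^*$. Hence the true covariance $\Sigma^*$ lies outside $\mathcal C$ for almost every parameter. Fix such a parameter.

We have $\widehat\Sigma_n\to\Sigma^*$ almost surely and $\widehat\Sigma_n-\Sigma^*=O_p(n^{-1/2})$. A second-order expansion gives $n\,\mathrm{KL}(\widehat\Sigma_n\Vert\Sigma^*)=O_p(1)$, which bounds the likelihood term of $s_n(G^*)$.

If $\mathrm{KL}(\widehat\Sigma_n\Vert\Sigma_n)\to0$ along a subsequence, then the eigenvalues of $\Sigma_n^{-1}\widehat\Sigma_n$ tend to one, and $\Sigma_n\to\Sigma^*$. Since $\mathcal C$ is closed, almost surely
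$$\liminf_n\ \inf_{\Sigma\in\mathcal C}\mathrm{KL}(\widehat\Sigma_n\Vert\Sigma)>0.$$
The scores in groups 1 and 2 thus grow at least linearly in $n$, uniformly over these groups, whereas $s_n(G^*)=o_p(n)$.

In group 4, the bracket in (2) exceeds that of $G^*$ by at least $\eta=1/((c^*+1)(c^*+2))$. These scores exceed $s_n(G^*)$ by at least $\eta\lambda_n-O_p(1)$, again uniformly.

With probability tending to one, every graph outside group 3 therefore has a larger score than $G^*$. Group 3 is finite, so the minimum is attained there and only there. ∎

## B Scope of the Results

**A quadratic lower bound without selection.** We extend the four-cycle example of Khorasani et al. (2026, Appendix B.2). Split $p\ge4$ observed vertices into two nearly equal parts, and give each cross pair its own exogenous latent parent. Exactly the covariances between distinct vertices of one part vanish identically.

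A quasi-equivalent graph has the same Zariski closure, by irreducibility. Without selection, a covariance is not identically zero exactly when its two vertices have a common ancestor, counting each vertex as its own ancestor. Each cross pair $i,j$ thus has a common ancestor, and this ancestor has no third observed descendant.

The ancestor cannot be $i$. Otherwise a common ancestor of $i$ and another vertex $j'$ in the part of $j$ would be a common ancestor of $j$ and $j'$. By symmetry it cannot be $j$. At least $\lfloor p^2/4\rfloor$ latent vertices are therefore needed.

**Quasi-equivalence is not transitive.** Khorasani et al. (2026, Appendix A.6) do not decide whether transitivity can fail in their class. It does, which is why our reduction keeps the families nested.

Take observed vertices $0,1,2,3$, and write $K=\Sigma^{-1}$. Let $G_1$ have edges $0\rightleftarrows i$ for $i=1,2,3$. Let $G_2$ have edges $0\to i$ and $h\to i$, with one latent vertex $h$.

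On $\{1,2,3\}$, the block of $K$ is diagonal plus $qq^\top$ for $G_1$, and diagonal minus $qq^\top$ for $G_2$. Hence $K_{12}K_{13}K_{23}$ is nonnegative for $G_1$ and nonpositive for $G_2$.

In both graphs this block has six degrees of freedom, and the edges $0\to i$ adjust the entries $K_{0i}$ freely. With these entries fixed, $K_{00}$ can still be varied through the coefficient of $X_0$ in its own unnormalized equation. Both families thus have dimension ten. Each graph is quasi-equivalent to a complete acyclic graph, but their families meet only in a hypersurface.

## C Related Work

**Finite summaries of hidden structure.** Evans (2016) shows that finitely many hypergraphs describe all nonparametric margins of acyclic models on a given observed set. That reduction uses unrestricted latent state spaces and does not preserve linear Gaussian families (Saremi, 2023; Sturma and Drton, 2025). Ancestral graphs also handle selection, but preserve only conditional independences in general. We know of no published size bound that preserves all equality constraints of the graphs considered here.

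**Compression of networks.** The closest analogue of Theorem 3 that we know is the cut-covering theorem of Kratsch and Wahlström (2012): polynomially many vertices of a directed graph capture all minimum cuts between sets of terminals. Cuts govern rank constraints in Gaussian models (Sullivant et al., 2010), whereas Theorem 3 preserves constraints of every form. Reductions to bounded size are also known for directed and electrical networks drawn in a disk (Postnikov, 2006; Curtis et al., 1998), where they rely on planarity.

**Equivalence and learning.** Equality of Zariski closures is the algebraic equivalence of van Ommen and Mooij (2017). Ng et al. (2024) use a dimension-penalized score to learn latent-variable graphs up to that equivalence. Dai et al. (2026) characterize equivalence with arbitrary latent variables and cycles under non-Gaussian noise. The likelihood comparison in Appendix A.6 follows Khorasani et al. (2026), with Corollary 4 replacing their finite candidate class.

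**Techniques.** Reassigning equations to variables appears in Lacerda et al. (2008), and operation (R2) is a form of latent-variable absorption (Salehkaleybar et al., 2020). Bounding a configuration by linearly independent polynomials is a classical method (Koornwinder, 1976). The new step in Lemma 5 is to obtain polynomials of fixed degree from a constraint of arbitrary degree. Recursion (12) is the Hamiltonian form of the Kalman filter, whose semigroup structure was studied by Bougerol (1993).
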